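# Optimal Strategies in Weighted Limit Games with Arbitrary Integer Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murano, Rubin, and Zimmermann showed that regular weighted limit games on finite arenas with nonnegative weights have optimal finite-state strategies, computable in polynomial time. We remove the sign restriction. For the value given by their formula, which charges each position the least weight to a later accepted prefix, both players have optimal finite-state strategies for all integer weights. Computing values and succinctly represented optimal strategies is polynomial-time equivalent to solving mean-payoff games. With the recent algorithms for those games, it takes strongly polynomial time. If one measures only the infixes between successive accepted prefixes, the same time bound holds, and the minimizing player has an optimal strategy from exactly the vertices whose value is not $-\infty$.

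## 1 Introduction

In reactive synthesis, a controller is obtained by solving a game between the controller (Player 0) and its environment (Player 1). For finite graphs and $\omega$-regular specifications, the Büchi–Landweber Theorem [4] provides a finite-state controller whenever there is a controller at all. It says nothing about the quality of that controller. An arbiter that eventually serves all requests, for example, may still consume a large amount of some resource before it does so.

Weighted limit games, introduced by Murano, Rubin, and Zimmermann [13], measure this consumption. They are played on a weighted graph $(V,E)$, and the specification is a deterministic finite automaton with states $Q$ and accepting states $F$. Player 0 has to produce infinitely many accepted prefixes. Each position is charged the least weight from there to the end of a later accepted prefix, and she wants to minimize the largest charge. The main theorem of [13] states that, for nonnegative weights, she has an optimal finite-state strategy, which can be computed in time $\mathcal O(|V|^3|E||Q|^2|F|^2)$ in the unit-cost model.

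Many resources can be regained as well as spent, which calls for negative weights. These are excluded in [13] on the basis of an example without an optimal finite-state strategy. That example, however, evaluates a play by the weights of the infixes between successive accepted prefixes. This *infix value* agrees with the formally defined value for nonnegative weights, but not in general. We treat both.

All our results concern finite arenas and specifications given by deterministic automata. The weights are arbitrary integers of absolute value at most $W$. Items 1 to 3 are about the formally defined value.

1. Both players have optimal finite-state strategies. Thus, the existence part of the theorem of [13] holds without a sign restriction.

2. Values and optimal strategies can be computed by a strongly polynomial reduction to mean-payoff games, and hence, by [8], in strongly polynomial time. Player 0's strategy is output as a program with one counter. Conversely, the problem is at least as hard as solving mean-payoff games.

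3. For memory structures that read edges, Player 0 needs $\Theta(|V||Q|^2W)$ memory states in the worst case. For Player 1, $\mathcal O(|V|^3|Q|^3)$ states suffice, whatever the weights.

4. For the infix value, Player 0 has an optimal strategy from a vertex if and only if its value is not $-\infty$. One finite-state strategy is optimal from all such vertices, and it can be computed in the same sense as in Item 2. So the example of [13] exhibits the only obstruction.

The main difficulty is that an accepted prefix no longer settles the past. An optimal strategy may have to leave a position with too high a charge across many accepted prefixes, and lower that charge later. We show that two kinds of finite progress capture all such behavior, and that a single counter detects both.

The strongly polynomial algorithm for mean-payoff games is not ours. We take it from a recent preprint [8] and use it only for running times. Its exponent is large, so we do not improve the running time of [13] for nonnegative weights.

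## 2 Definitions

**Finite Automata.** A deterministic finite automaton (DFA) $\mathfrak A=(Q,C,q_I,\delta,F)$ reads words over a finite set $C$ of colors. Its language is $L(\mathfrak A)$.

**Infinite Games.** An arena $\mathcal A=(V,V_0,V_1,E,w,c)$ is a finite directed graph without dead ends, with a partition of $V$ into the vertices of Player 0 and Player 1, weights $w\colon E\to\mathbb Z$, and a coloring $c\colon V\to C$. We put $W=\max\{1,\max_e|w(e)|\}$. The weight of a finite path is the sum of its edge weights. A play is an infinite path.

A strategy for Player $i$ assigns a successor to every finite path ending in $V_i$. It is positional if it depends only on the last vertex. A play is consistent with a strategy if it follows all of its choices. We use the standard facts that reachability and Büchi games on finite graphs are positionally determined and efficiently solvable [11].

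**Memory Structures and Finite-state Strategies.** A memory structure has a finite set $M$ of states, an initialization $V\to M$, and an update $M\times E\to M$. A finite-state strategy of size $|M|$ chooses its moves from the current vertex and memory state. In [13], the update reads only the target of an edge. Our lower bound holds in that model too. Our upper bounds hold there with an extra factor $|V|$, obtained by storing the last vertex.

The *product* of $\mathcal A$ and $\mathfrak A$ has vertex set $P=V\times Q$. For every $(v,v')\in E$ it has an edge from $(v,q)$ to $(v',\delta(q,c(v')))$ of weight $w(v,v')$. Owners are inherited from $\mathcal A$. We write $N=|V||Q|$ and call the vertices in $P_F=V\times F$ accepting. Plays from $v$ correspond to plays from $(v,\delta(q_I,c(v)))$. A strategy of size $m$ in the product gives one of size $m|Q|$ in $\mathcal A$.

**Mean-payoff Games.** A mean-payoff game is an uncolored arena with an initial vertex. Player 0 wins it if she has a positional strategy under which every reachable cycle is negative. Player 1 wins it if he has a positional strategy under which every reachable cycle is nonnegative. Exactly one of them wins [9]. To *solve* the game is to find the winner and such a strategy.

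An algorithm is *strongly polynomial* if its number of arithmetic operations is polynomial in the size of the input without its weights, and all intermediate numbers have polynomial bit length. We need two results of this kind. The first is due to OpenAI, and we quote the explicit version by Comin.

**Proposition 1** ([8, Theorem 2]). *Mean-payoff games with $n$ vertices and $m$ edges can be solved by a deterministic strongly polynomial algorithm with $\mathcal O(m+n^{175})$ arithmetic operations.*

**Proposition 2** (Frank and Tardos [10]). *Given $w\in\mathbb Z^d$ and $k\ge1$, one can compute $\bar w\in\mathbb Z^d$, with entries of bit length polynomial in $d$ and $\log k$, such that $\langle w,z\rangle$ and $\langle\bar w,z\rangle$ have the same sign for every $z\in\mathbb Z^d$ with $\|z\|_1\le k$. The number of arithmetic operations is polynomial in $d$ and $\log k$, and all numbers have polynomial bit length.*

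## 3 Weighted Limit Games

A regular weighted limit game is given by an arena $\mathcal A$ and a DFA $\mathfrak A$. A position $j$ of a play $\rho=v_0v_1\cdots$ is *accepting* if $c(v_0\cdots v_j)\in L(\mathfrak A)$. The value of $\rho$ is
$$
\mathrm{val}(\rho)=\sup_{j\in\mathbb N}\ \inf\{\,w(v_j\cdots v_{j'})\mid j'>j \text{ is accepting}\,\},
$$
where $\inf\emptyset=\infty$. This is the formula of [13], with the minimum replaced by an infimum because the set may now be unbounded from below. We call the infimum the *charge* of position $j$. In the product, the same formula is used with the visits to $P_F$ as accepting positions. There, the value of a play is at least the value of each of its suffixes.

For a strategy $\sigma$ of Player 0, let $\mathrm{val}(\sigma,v)$ be the supremum of the values of the consistent plays from $v$, and let $\mathrm{val}(v)=\inf_\sigma\mathrm{val}(\sigma,v)$. We call $\sigma$ *optimal* if $\mathrm{val}(\sigma,v)=\mathrm{val}(v)$ for every $v$. A strategy of Player 1 is optimal if, for every $v$, all consistent plays from $v$ have value at least $\mathrm{val}(v)$.

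**Remark 1.** All values lie in $\{-\infty\}\cup\mathbb N\cup\{\infty\}$. Indeed, if $\mathrm{val}(\rho)\le-1$, then every position is followed by an accepting one at weight at most $-1$. Iterating this shows that every charge is $-\infty$.

**Example 1.** Let Player 0 own $v_0$ and Player 1 own $v_1$ and $v_2$. Let the positions at $v_1$ and $v_2$ be accepting, and let the edges be
$$
v_0\xrightarrow{-1}v_0,\quad v_0\xrightarrow{3}v_1,\quad v_1\xrightarrow{0}v_0,\quad v_1\xrightarrow{-1}v_2,\quad v_2\xrightarrow{0}v_2 .
$$
By moving to $v_2$, Player 1 ensures a value of at least $2$ from $v_0$. Player 0 attains this value by taking the loop at $v_0$ four times before each departure. If Player 1 then always returns to $v_0$, the play has value $-\infty$. With only three loops, he would obtain value $3$ by always returning.

Thus, $\mathrm{val}(v_0)=2$, although the last position before each departure reaches the *next* accepting position only with weight $3$.

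Our main result is the following.

**Theorem 1.** *Consider regular weighted limit games on finite arenas with arbitrary integer weights.*

1. *Player 0 has an optimal finite-state strategy of size $\mathcal O(|V||Q|^2W)$, and this bound is tight up to a constant factor. Player 1 has an optimal finite-state strategy of size $\mathcal O(|V|^3|Q|^3)$.*
2. *All values and these strategies can be computed by solving polynomially many mean-payoff games with $\mathcal O(|V||Q|)$ vertices, with strongly polynomial additional work. By Proposition 1, they can therefore be computed in strongly polynomial time. Player 0's strategy is output as a polynomial-size program with one bounded counter.*
3. *Deciding the winner of a mean-payoff game reduces in polynomial time to deciding $\mathrm{val}(v)=-\infty$, even for a fixed DFA.*

Let us relate this to Example 2 of [13]. It considers plays $(v_0v_1^jv_2)^\omega$ in which each round has weight $-j$ and ends at an accepting position, and it assigns them the value $-j$. Under the formula above, they all have value $-\infty$. The number $-j$ is their infix value, which we study in Section 4.

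To prove Theorem 1, we first solve a reachability game with a counter (Subsection 3.1). We then use it inside a fixed point computation (Subsection 3.2). Proofs of the lemmas are in the appendix.

### 3.1 Computing Strategies in Reachability Games with a Counter

A *counter reachability game* consists of an uncolored arena with vertex set $U$ and integer weights $\hat w$ of absolute value at most $\hat W$, together with an *allowance* $\alpha\colon U\to\mathbb N\cup\{-\infty\}$. A configuration is a pair $(u,x)\in U\times\mathbb N$. An edge $(u,u')$ leads from $(u,x)$ to
$$
\bigl(u',\ \max\{0,\,x+\hat w(u,u')\}\bigr).
$$
A configuration $(u,x)$ is a *target* if $x\le\alpha(u)$. Player 0 wants to reach a target.

The counter is truncated at zero, so she cannot build up credit on a negative cycle. We handle this by cutting plays at the moments where the counter is zero. Starting from $D_0=\{u\mid\alpha(u)\ge0\}$, we grow a set $D$ of vertices $u$ for which $(u,0)$ is known to be winning for her.

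Write $\alpha^+(u)=\max\{\alpha(u),0\}$. For $D\supseteq D_0$ and $a\in U\setminus D$, define a mean-payoff game $\mathcal M(D,a)$ with initial vertex $a$ as follows.

- Its vertices are those of $D\cup\{a\}$ with their owners, a Player 0 vertex $u^?$ for every $u\in D$, and a sink $\bot$ with a loop of weight $0$.
- An edge $(u,u')$ with $u\in D\cup\{a\}$ becomes an edge $(u,u'^{\,?})$ of weight $2\hat w(u,u')$ if $u'\in D$. Otherwise, it becomes an edge $(u,\bot)$ of weight $0$.
- From $u^?$, Player 0 may *continue* to $u$ with weight $0$, or *stop*, which is an edge to $a$ of weight $-2\alpha^+(u)-1$.

A path $\pi$ from $a$ through $D$ to $u$, followed by the stop edge, forms a negative cycle if and only if $\hat w(\pi)\le\alpha^+(u)$.

The algorithm starts with $D=D_0$ and tries the vertices $a\notin D$ in a fixed order. If Player 0 wins $\mathcal M(D,a)$, it adds $a$ to $D$ and starts a new round of tries. It halts when no vertex can be added. Altogether, it solves $\mathcal O(|U|^2)$ mean-payoff games with at most $2|U|+2$ vertices each.

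**Lemma 1.** *Let $D$ be the final set.*

1. *There is a set of* covered *configurations, containing $D\times\{0\}$ and all targets, and a strategy for Player 0 that depends only on the current configuration. Every consistent play from a covered configuration reaches a target and stays covered until then. A covered non-target has a counter of at most $|U|\hat W$. Coverage and moves can be read off a table with $\mathcal O(|U|^2)$ entries.*
2. *Player 1 has a strategy with at most $|U|$ memory states that ignores the counter and avoids all targets from every $(u,x)$ with $u\notin D$.*

*The table and Player 1's strategy are obtained from the solved mean-payoff games in strongly polynomial time.*

### 3.2 Computing Optimal Strategies in Weighted Limit Games

We work in the product. A *threshold* is an integer $B\ge-1$. By Remark 1, the threshold $-1$ stands for the value $-\infty$. For a play $p_0p_1\cdots$, put $s_t=w(p_0\cdots p_t)$. A prefix $p_0\cdots p_t$ with $t\ge1$ is

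- *$B$-closing* if $p_t\in P_F$ and $s_t-s_j\le B$ for all $0\le j\le t$;
- *descending* if one of $p_1,\dots,p_t$ is accepting, $s_t<0$, and $s_t\le s_j$ for all $0\le j\le t$;
- *$B$-good* if it is $B$-closing or descending.

A closing prefix bounds the charges of all earlier positions by $B$. A descending prefix does not, but it leaves every earlier position no worse off than the current one, and it strictly lowers the total weight. In Example 1 with $B=2$, Player 0 needs both kinds.

For a threshold $B$ and a set $Z\subseteq P$, we define a counter reachability game $\mathcal C(B,Z)$ on $U=P\times\{*,0,1\}$. The second component is called the *flag*. Every edge $(p,p')$ of the product gives edges from $(p,f)$ to $(p',f')$, where $f'=1$ if $f=1$ or $p'\in P_F$, and $f'=0$ otherwise. Such an edge has weight $2w(p,p')+1$ if $f=*$, and weight $2w(p,p')$ otherwise. The allowance is
$$
\alpha(p,f)=\begin{cases}
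\max\{0,2B+1\}&\text{if } f=1 \text{ and } p\in Z\cap P_F,\\
0&\text{if } f=1 \text{ and } p\in Z\setminus P_F,\\
-\infty&\text{otherwise.}
\end{cases}
$$
The extra unit on the first edge is too small to affect closing prefixes. It forces a strict descent before the counter can be zero again.

**Lemma 2.** *Let $\rho=p_0p_1\cdots$ be a play.*

1. *If $\rho$ is followed in $\mathcal C(B,Z)$ from $((p_0,*),0)$, then the configuration after $t$ steps is a target if and only if $p_t\in Z$ and $p_0\cdots p_t$ is $B$-good.*
2. *If $\mathrm{val}(\rho)\le B$, then $\rho$ has a $B$-good prefix.*

Let $\Phi_B(Z)=\{p\in Z\mid (p,*)\in D\}$, where $D$ is the set computed for $\mathcal C(B,Z)$. Put $Z^0=P$ and $Z^{k+1}=\Phi_B(Z^k)$. This decreasing sequence becomes constant after at most $N$ steps, and we call its limit $Z_B$. Computing $Z_B$ takes $\mathcal O(N^3)$ mean-payoff games.

Next, we define a strategy $\sigma$ for Player 0 that serves a whole finite set $\mathcal B$ of thresholds. It stores neither the threshold nor the counter, but only a flag $f$ and one integer $y$, which measures the remaining budget. Call $(p,f,y)$ *$B$-safe* if $y\le 2B+1$ and $((p,f),\,2B+1-y)$ is a covered non-target of $\mathcal C(B,Z_B)$. As $\Phi_B(Z_B)=Z_B$, the triple $(p,*,2B+1)$ is $B$-safe for every $p\in Z_B$.

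- In the initial vertex $p$, the memory is $(*,2B^*+1)$, where $B^*$ is the least $B\in\mathcal B$ with $p\in Z_B$. If there is none, $\sigma$ enters an idle state and plays arbitrarily.
- In vertex $p$ with memory $(f,y)$, let $B\in\mathcal B$ be least such that $(p,f,y)$ is $B$-safe. If it is her turn, Player 0 moves as Lemma 1.1 prescribes for the configuration $((p,f),2B+1-y)$ of $\mathcal C(B,Z_B)$.
- Let $((p',f'),x')$ be the configuration after the next edge. The new memory is $(*,2B+1)$ if this is a target, and $(f',2B+1-x')$ otherwise.

In both cases the new triple is again $B$-safe, so $\sigma$ is well-defined. Since $|U|\hat W\le3N(2W+1)\le9NW$, we always have
$$
-9NW-1\le y\le2\max\mathcal B+1. \tag{1}
$$

**Lemma 3.** *If $B\in\mathcal B$ and $p\in Z_B$, then $\mathrm{val}(\sigma,p)\le B$.*

**Lemma 4.** *For every threshold $B$, Player 1 has a strategy $\tau_B$ of size $\mathcal O(N^2)$ such that all consistent plays from $P\setminus Z_B$ have value greater than $B$.*

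Together, these lemmas show
$$
Z_B=\{p\mid\mathrm{val}(p)\le B\}\qquad\text{for every threshold } B. \tag{2}
$$

Now consider the Büchi game on the product with accepting set $P_F$. Where Player 1 wins it, he has a positional strategy that ensures value $\infty$. Where Player 0 wins it, a positional winning strategy takes her from every position to a later accepting one within $N$ edges. Hence, every value other than $\infty$ is at most $NW$.

Let $\mathcal B$ consist of the values $\mathrm{val}(v)<\infty$ with $v\in V$, where $-\infty$ is replaced by $-1$. Then $\sigma$ is optimal by Lemma 3 and (2). By (1), its size in $\mathcal A$ is $\mathcal O(|Q|NW)=\mathcal O(|V||Q|^2W)$.

Player 1 remembers the value $b$ of the initial vertex. He uses $\tau_{b-1}$ if $b\in\mathbb N$, his Büchi game strategy if $b=\infty$, and any positional strategy if $b=-\infty$. This is optimal and has size $\mathcal O(|V||Q|N^2)$ in $\mathcal A$. So the upper bounds of Theorem 1.1 are proven.

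By (2), the values can be found by binary search. The next lemma removes the resulting dependence on $\log W$.

**Lemma 5.** *All values can be computed by solving a number of mean-payoff games that is polynomial in $N$, each with $\mathcal O(N)$ vertices, with strongly polynomial additional work.*

Once the values are known, we run the computation of $Z_B$ for the at most $2|V|$ thresholds used by the two strategies. The tables of Lemma 1, together with the three rules defining $\sigma$, form the program of Theorem 1.2. Each move takes polynomially many arithmetic operations.

It remains to prove the lower bounds.

**Example 2.**

1. We begin with the memory. For $n,m,W\ge1$, take Player 0 vertices $v,v',u_1,u_1',\dots,u_n,u_n',z$. Color $v$ with $\mathtt a$, $v'$ with $\mathtt b$, each $u_i$ with $\mathtt c$, each $u_i'$ with $\mathtt d$, and $z$ with $\mathtt e$. The edges are:

   - $(v,v)$, $(v',v)$, and $(z,v)$, of weight $0$;
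   - $(v,v')$, of weight $-1$;
   - $(v',u_1)$, $(u_i,u_i)$, $(u_i,u_i')$, $(u_i',u_{i+1})$ for $i<n$, and $(u_n',z)$, of weight $W$.

   The specification is $((\mathtt a^m\mathtt b)^+(\mathtt c^m\mathtt d)^+\mathtt e)^+$, which has a DFA with $\mathcal O(m)$ states.

   A play from $v$ with infinitely many accepting positions is a sequence of rounds ending in $z$. A round with $k$ repetitions of $\mathtt a^m\mathtt b$ has weight $T-k$, where $T=(n(m+1)+1)W$. Choosing $k=T+1$ in every round shows $\mathrm{val}(v)=-\infty$.

   Any play of value $-\infty$ must contain a round with $k>T$. This round visits $v$ more than $mT$ times. A finite-state strategy producing the play is in different memory states at all these visits, since otherwise it would repeat itself forever without reaching $z$. So its size exceeds $nm^2W$, which is $\Omega(|V||Q|^2W)$.

2. Next, take a mean-payoff game with initial vertex $v$, give all vertices the same color, and let the DFA accept all nonempty words. If Player 0 wins the mean-payoff game, her strategy makes $s_t$ tend to $-\infty$, so $\mathrm{val}(v)=-\infty$. If Player 1 wins it, his strategy keeps $s_t$ bounded from below, so $\mathrm{val}(v)\ge0$ by Remark 1. This proves Theorem 1.3.

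## 4 Limit Games with Infix Values

Let $j_1<j_2<\cdots$ be the positive accepting positions of a play $\rho=v_0v_1\cdots$, and let $j_0=0$. The infixes $v_{j_i}\cdots v_{j_{i+1}}$ are the *blocks* of $\rho$. The *infix value* $\mathrm{ival}(\rho)$ is the supremum of the weights of the blocks if there are infinitely many, and $\infty$ otherwise. It is lifted to strategies and vertices like $\mathrm{val}$.

No play has infix value $-\infty$. Hence, no strategy is optimal from a vertex of infix value $-\infty$, which is the situation in Example 2 of [13]. Nothing else can go wrong.

**Theorem 2.** *In every regular weighted limit game on a finite arena with integer weights, Player 0 has a finite-state strategy that is optimal for $\mathrm{ival}$ from every vertex $v$ with $\mathrm{ival}(v)\ne-\infty$. The infix values and such a strategy can be computed in the sense of Theorem 1.2.*

We reduce this to Theorem 1. Put $\Delta=2NW+1$ and modify the product as follows.

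- For every $p\in P$, add a vertex $p^{\mathrm{in}}$ with a single edge, of weight $\Delta$, to $p$.
- For every $p\in P_F$, add a Player 1 vertex $p^{\mathrm{chk}}$, and redirect all edges of the product that enter $p$ to $p^{\mathrm{chk}}$.
- Add a sink $\top$ with a loop of weight $0$, and edges of weight $0$ from each $p^{\mathrm{chk}}$ to $p^{\mathrm{in}}$ and to $\top$.

In the new game $\mathcal G^\circ$, the accepting positions are exactly those at $\top$ and at the vertices $p^{\mathrm{chk}}$. This can be expressed with two colors and a two-state DFA. Write $\mathrm{val}^\circ$ for values in $\mathcal G^\circ$. A strategy for Player 0 in $\mathcal G^\circ$ induces one in the product, by simulating the plays in which Player 1 avoids $\top$. This preserves being finite-state.

**Lemma 6.** *Let $p\in P$ and $b\in\mathbb Z$.*

1. *If $\mathrm{ival}(p)<-NW$, then $\mathrm{ival}(p)=-\infty$.*
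2. *A strategy of value at most $b$ from $p^{\mathrm{in}}$ induces one of infix value at most $b-\Delta$ from $p$.*
3. *If $\mathrm{ival}(p)\le b$, then $\mathrm{val}^\circ(p^{\mathrm{in}})\le\max\{b+\Delta,NW\}$.*

If $\mathrm{val}^\circ(p^{\mathrm{in}})\le NW$, then Items 1 and 2 give $\mathrm{ival}(p)=-\infty$. Otherwise, Items 2 and 3 give $\mathrm{ival}(p)=\mathrm{val}^\circ(p^{\mathrm{in}})-\Delta$, and an optimal strategy in $\mathcal G^\circ$ induces a strategy attaining this value. Thus, Theorem 2 follows by applying Theorem 1 to $\mathcal G^\circ$.

## 5 Related Work

The closest work is [13], from which we take the model and the plan of nesting a reachability computation inside a fixed point. As explained there, limit games with nonnegative weights are closely related to consumption games [2]. For unit weights and a given bound, faster algorithms are due to Chatterjee, Henzinger, Kale, and Svozil [7]. These works do not allow negative weights.

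Brihaye, Geeraerts, Haddad, and Monmege [3] study minimum-cost reachability with integer weights. The idea of following a positional strategy with negative cycles and then switching to another strategy appears there, as does the argument behind Lemma 6.1.

Our truncated counter is the deficit of an energy level under a weak upper bound, in the sense of Bouyer et al. [1]. Hélouët, Markey, and Raha [12] study reachability under such constraints, and relate energy reachability games to energy games. They bound the deficit throughout the play, whereas Lemma 1 constrains it only at the target. Counter strategies with pseudo-polynomial memory are also familiar from energy parity games [5].

The window objectives of Chatterjee, Doyen, Randour, and Raskin [6] require the weight accumulated from each position to recover within a bounded number of steps. Their algorithms also repeatedly remove vertices from which no suitable finite prefix can be enforced. In our setting, a charge is settled only at accepting positions and the threshold is optimized. Moreover, optimal plays may never settle all charges at once, as in Example 1. Descending prefixes account for this.

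Schewe, Weinert, and Zimmermann [14] allow integer weights in parity games with costs. They measure the amplitude of the weight between a request and its response, so large gains are penalized as well. Their threshold problem is ExpTime-complete.

Finally, compressing weights with Proposition 2 is a standard route to strongly polynomial bounds. Such a compression is used for mean-payoff games in [8].

## 6 Conclusion

The main theorem of [13] does not need nonnegative weights. On finite arenas with integer weights, optimal finite-state strategies exist, and computing them in succinct form is polynomial-time equivalent to solving mean-payoff games. The price of negative weights is a counter in Player 0's strategy. For the infix value, the only exceptions to existence are the vertices of value $-\infty$.

We have not tried to minimize the number of mean-payoff games to be solved, and we do not know whether the bound on Player 1's memory is tight. For memory structures that read only vertices, a factor of $|V|$ remains between our upper and lower bounds for Player 0.

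## A Appendix

### A.1 Proofs Omitted in Subsection 3.1

#### Proof of Lemma 1

1\) Let $a_1,\dots,a_k$ be the vertices added to $D_0$, in this order, and put $D_i=D_0\cup\{a_1,\dots,a_i\}$. Let $\sigma_i$ be Player 0's positional winning strategy in $\mathcal M(D_{i-1},a_i)$. The sink is unreachable under $\sigma_i$, since its loop is not negative.

For $u\in D_{i-1}$, consider the paths from $a_i$ to $u^?$ that are consistent with $\sigma_i$ and use no stop edge. Let $h_i(u)$ be the largest $\hat w$-weight of a corresponding path in $U$. Put $h_i(a_i)=0$, and put $h_i(u)=-\infty$ in all cases not defined so far.

All reachable cycles are negative. So the maxima are attained on simple paths, are at most $|U|\hat W$, and can be computed by the Bellman–Ford algorithm. If $h_i(u)>-\infty$, we have:

- **(a)** If $\sigma_i$ stops at $u^?$, then $h_i(u)\le\alpha^+(u)$, because the resulting cycle is negative.
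- **(b)** If $u=a_i$, or if $\sigma_i$ continues at $u^?$, then every edge $(u,u')$ allowed by $\sigma_i$ satisfies $u'\in D_{i-1}$ and $h_i(u')\ge h_i(u)+\hat w(u,u')$.

The *index* of a non-target $(u,x)$ is the least $i$ with $x\le h_i(u)$, if there is one. A configuration is covered if it is a target or has an index. Since $h_j(a_j)=0$, we obtain:

- **(c)** If $u\in D_i$, then $(u,0)$ is a target or has index at most $i$.

In particular, $D\times\{0\}$ is covered. At a non-target $(u,x)$ of index $i$, Player 0 takes the move of $\sigma_i$ at $u$. The table consists of the $h_i$ and the $\sigma_i$.

Consider such a configuration. We first show that (b) applies. Otherwise, $u\in D_{i-1}$ and $\sigma_i$ stops at $u^?$, so $x\le\alpha^+(u)$ by (a). As $(u,x)$ is not a target, this forces $x=0$. Then its index is smaller than $i$ by (c), a contradiction.

So the next configuration $(u',x')$ has $u'\in D_{i-1}$. If $x'=0$, it is a target or has an index smaller than $i$, by (c). If $x'>0$, then $x'=x+\hat w(u,u')\le h_i(u')$, so it is a target or has index at most $i$. Thus, the play stays covered and the index never increases.

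If no target were reached, the index would eventually be a constant $i$. From then on, the counter would never be truncated, and the play would follow $\sigma_i$ without stopping. All its cycles would be negative, so the counter would tend to $-\infty$. This is impossible.

2\) For every $a\notin D$, Player 1 has a positional winning strategy $\tau_a$ in $\mathcal M(D,a)$, since $a$ cannot be added. He remembers the most recently visited vertex $a\notin D$ and plays $\tau_a$. Whenever $\tau_a$ moves to $\bot$, he takes an edge to a vertex outside $D$.

Vertices outside $D$ have allowance $-\infty$, so they yield no target. Suppose the play is at $u\in D$, and let $\pi$ be its part since the last vertex $a\notin D$. Then $\pi$, followed by the stop edge, gives a closed walk from $a$ that is consistent with $\tau_a$. Its weight is nonnegative, so $\hat w(\pi)>\alpha^+(u)$. The counter is at least $\hat w(\pi)$, so the configuration is not a target. ∎

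### A.2 Proofs Omitted in Subsection 3.2

#### Proof of Lemma 2

1\) For $t=0$, both sides are false. For $t\ge1$, the flag is $1$ if and only if one of $p_1,\dots,p_t$ is accepting. By induction, the counter is
$$
x_t=\max\bigl(\{2s_t+1\}\cup\{2(s_t-s_j)\mid1\le j\le t\}\bigr).
$$
The $s_j$ are integers and $s_0=0$. Hence, $x_t\le2B+1$ if and only if $s_t-s_j\le B$ for all $0\le j\le t$. Likewise, $x_t=0$ if and only if $s_t<0$ and $s_t\le s_j$ for all $0\le j\le t$.

By the definition of $\alpha$, the configuration is a target if and only if $p_t\in Z$ and one of the following holds: $p_t\in P_F$ and $x_t\le2B+1$, or the flag is $1$ and $x_t=0$. These are the two kinds of good prefixes.

2\) As $\mathrm{val}(\rho)<\infty$, there are infinitely many accepting positions.

Suppose first that $(s_t)$ is unbounded from below. Pick an accepting position $t_0\ge1$, and then $t>t_0$ such that $s_t$ is smaller than all earlier sums. The prefix $p_0\cdots p_t$ is descending.

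Otherwise, $(s_t)$ attains its minimum at some position $j$. The charge of $j$ is at most $B$, so there is an accepting position $t>j$ with $s_t-s_j\le B$. By minimality, $s_t-s_i\le B$ for all $i$. Hence, $p_0\cdots p_t$ is $B$-closing. ∎

#### Proof of Lemma 3

Let $p_0p_1\cdots$ be consistent with $\sigma$, and let $B^*$ be the least element of $\mathcal B$ with $p_0\in Z_{B^*}$. We show that every charge is at most $B^*$.

Let $(f_t,y_t)$ be the memory at position $t$, and let $B_t$ be the least threshold in $\mathcal B$ for which $(p_t,f_t,y_t)$ is safe. A step preserves $B_t$-safety, so $B^*\ge B_0\ge B_1\ge\cdots$. In particular, $y_t\le2B^*+1$ for all $t$.

Let $x'_{t+1}$ be the counter of $\mathcal C(B_t,Z_{B_t})$ after the step from position $t$ to $t+1$, and put $y'_{t+1}=2B_t+1-x'_{t+1}$. Let $\varepsilon_t=1$ if $f_t=*$, and $\varepsilon_t=0$ otherwise. Truncation can only increase the counter, so
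$$
y'_{t+1}+2s_{t+1}\le y_t+2s_t-\varepsilon_t. \tag{3}
$$
Call position $t+1$ a *reload* if this step reaches a target with $x'_{t+1}>0$. At a reload we have $p_{t+1}\in P_F$ and $x'_{t+1}\le2B_t+1$, that is, $y'_{t+1}\ge0$. At every other position we have $y_{t+1}=y'_{t+1}$.

Fix a position $j$. If there is a reload after $j$, let $t$ be the first one. Applying (3) repeatedly gives
$$
2(s_t-s_j)\le y_j-y'_t\le2B^*+1 .
$$
So $s_t-s_j\le B^*$. As $t$ is accepting, the charge of $j$ is at most $B^*$.

Now suppose there is no reload after $j$. The sequence $(B_t)$ is eventually a constant $B$. From then on, the play follows the strategy of Lemma 1.1 in $\mathcal C(B,Z_B)$, restarting with flag $*$ after each target. So it reaches infinitely many targets. Targets have flag $1$, hence there are infinitely many accepting positions.

Moreover, $\varepsilon_t=1$ infinitely often, so $y_t+2s_t$ tends to $-\infty$ by (3). By (1), the $y_t$ are bounded. Thus, $s_t$ tends to $-\infty$, and the charge of $j$ is $-\infty$. ∎

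#### Proof of Lemma 4

The *level* of $p\notin Z_B$ is the unique $k<N$ with $p\in Z^k\setminus Z^{k+1}$. By the definition of $\Phi_B$, the vertex $(p,*)$ is then outside the set $D$ computed for $\mathcal C(B,Z^k)$.

From such a vertex, Player 1 follows the strategy of Lemma 1.2 in $\mathcal C(B,Z^k)$, starting in $((p,*),0)$. If the play visits a vertex outside $Z^k$, then that vertex has a smaller level, and he restarts the procedure from it. He stores the level, the flag, and a vertex of $U$, which takes at most $9N^2$ states.

There are finitely many restarts. The suffix beginning at the last one (or the whole play, if there is none) stays in some $Z^k$ and visits no target of $\mathcal C(B,Z^k)$. By Lemma 2.1, it has no $B$-good prefix. By Lemma 2.2, its value exceeds $B$. Hence, so does the value of the whole play. ∎

#### Proof of Lemma 5

The vertices of value $\infty$ are found by solving the Büchi game, which does not involve the weights. For the others, call a path in the product *short* if it has at most $3N$ edges. This includes paths without edges.

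*The comparisons that matter.* Consider a game $\mathcal M(D,a)$ arising from $\mathcal C(B,Z)$. Its graph depends only on $D$ and $a$, and the initial set $D_0=Z\times\{1\}$ does not depend on $w$ or $B$. The winner is determined by which simple cycles are negative. Apart from the loop at $\bot$, there are two kinds of simple cycles.

- A cycle without a stop edge has weight $4w(\pi)$ for a short path $\pi$. Here we use that vertices with flag $*$ have no incoming edges in $U$.
- A cycle with a stop edge at $u^?$ consists of this edge and a short path $\pi$. It is negative if and only if $2w(\pi)+\varepsilon\le\alpha^+(u)$, where $\varepsilon=1$ if $a$ has flag $*$ and $\varepsilon=0$ otherwise. If $\alpha^+(u)=2B+1$, this means $w(\pi)\le B$. If $\alpha^+(u)=0$, it means $w(\pi)\le0$ or $w(\pi)<0$, according to $\varepsilon$.

Thus, for $B\ge0$, the entire computation of $Z_B$ is determined by how the weights of short paths compare with $0$ and with $B$. For $B=-1$, only the comparisons with $0$ matter.

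*Finite values are weights of short paths.* Let $\mathrm{val}(p)=B\in\mathbb N$. If $B=0$, take a path without edges.

Otherwise, $p\in Z_B\setminus Z_{B-1}$ by (2). So the computations for $B$ and $B-1$ reach a first game $\mathcal M(D,a)$ with different winners. The two versions of this game differ only in the weights of some stop edges, which are smaller for $B$. Hence, Player 0 wins the version for $B$ and Player 1 wins the version for $B-1$.

Playing their positional strategies against each other leads to a simple cycle that is negative in the first version and nonnegative in the second. By the list above, it contains a short path $\pi$ with $w(\pi)=B$. Note that this argument also finds $\pi$, given $B$.

*Compression.* Apply Proposition 2 to $w\in\mathbb Z^E$ with $k=6N$, obtaining $\bar w$. The weight functions $w$ and $\bar w$ order the short paths in the same way. Write $\bar Z_B$ for the sets computed with $\bar w$. By the first step,
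$$
Z_{-1}=\bar Z_{-1}\qquad\text{and}\qquad Z_{w(\pi)}=\bar Z_{\bar w(\pi)}\quad\text{for all short }\pi\text{ with }w(\pi)\ge0. \tag{4}
$$
In particular, the vertices of value $-\infty$ are the same for both.

The bit length of $\bar w$ is polynomial in $N$, so binary search finds all values for $\bar w$ using polynomially many thresholds. For each $p$ whose value for $\bar w$ is in $\mathbb N$, use the second step to find a short path $\pi$ such that this value is $\bar w(\pi)$.

We claim that $\mathrm{val}(p)=w(\pi)$. By (2) and (4), we have $\mathrm{val}(p)\le w(\pi)$. By the second step applied to $w$, we have $\mathrm{val}(p)=w(\pi')$ for some short $\pi'$. Then $p\in\bar Z_{\bar w(\pi')}$ by (4), so $\bar w(\pi)\le\bar w(\pi')$. Therefore $w(\pi)\le w(\pi')=\mathrm{val}(p)$. ∎

### A.3 Proofs Omitted in Section 4

#### Proof of Lemma 6

We use two observations. First, if a strategy has infix value at most $b$, then the first block of every consistent play has weight at most $b$ and ends in a vertex of infix value at most $b$. Second, if Player 0 can force the current block to end in a given set, then an attractor strategy does so within $N$ edges.

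1\) Let $Z=\{p\mid\mathrm{ival}(p)<-NW\}$ and $p\in Z$. Let $Y$ be the set of non-accepting vertices from which Player 0 can force the current block to end in $Z$.

Form a mean-payoff game on $Y$, $Z\cap P_F$, and a fresh copy of $p$, which is the initial vertex. The vertices of $Z\cap P_F$ get only a loop of weight $0$. The other vertices keep their edges into $Y\cup(Z\cap P_F)$. This deletes only edges of Player 0 and creates no dead ends.

Suppose Player 1 wins this game. Play his positional strategy against a strategy of infix value less than $-NW$ from $p$. The first block stays inside the mean-payoff game. Removing its cycles, which are nonnegative, leaves at most $N$ edges. So the block has weight at least $-NW$, a contradiction.

Hence, Player 0 wins the mean-payoff game, and she can stay in $Y$ while the weight tends to $-\infty$. For any integer $b'$, she can wait until the weight is at most $b'-NW$ and then switch to the attractor strategy. The block ends in $Z$ with weight at most $b'$. This works from every vertex of $Z$, so she can repeat it in every block. As $b'$ is arbitrary, $\mathrm{ival}(p)=-\infty$.

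2\) Every play of the induced strategy has infinitely many blocks, since the corresponding play in $\mathcal G^\circ$ has value less than $\infty$.

Consider one block, of weight $d$. In $\mathcal G^\circ$, Player 1 could move to $\top$ right after it. In the resulting play, the position at the block's initial vertex $p'^{\,\mathrm{in}}$ has charge exactly $\Delta+d$. Hence, $d\le b-\Delta$.

3\) Let $Z=\{p'\mid\mathrm{ival}(p')\le b\}$. At each $p'^{\,\mathrm{in}}$ with $p'\in Z$, Player 0 starts a strategy that ends the block in $Z$ with weight at most $b$. If the weight accumulated since $p'^{\,\mathrm{in}}$ becomes negative before the block ends, she switches to an attractor strategy that ends the block in $Z$.

Without a switch, the accumulated weight is nonnegative at all positions before the end. So from each of them, the end is reached with weight at most $\Delta+b$.

With a switch, the weight from any earlier position of the block to the switching position is negative, and at most $N$ edges follow. So from each position, the end is reached with weight at most $NW$.

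Finally, a position at a vertex $p'^{\,\mathrm{chk}}$ is followed by an edge of weight $0$ to $p'^{\,\mathrm{in}}$ or to $\top$, and positions at $\top$ have charge $0$. Thus, all charges are at most $\max\{b+\Delta,NW\}$. ∎
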